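# The Exact Price of Axioms for the Attribution of a Coalition

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper studies how sparse AND-OR interactions can be when the coalition attribution built on them must obey Shapley-type axioms. Zheng, Deng and Zhang define the attribution of a coalition from interactions of minimum total strength, and they state five axioms for it. We show that these two goals are incompatible, and we determine the best compromise. On $n$ input variables, the best extraction rule that satisfies the axioms exceeds the minimum strength by a worst-case factor $\lambda^{n+o(n)}$, where $\lambda=1.4738\ldots$ is an explicit algebraic number. The lower bound needs only the additivity and dummy axioms, and it is witnessed by a model that consists of a single interaction. The matching construction improves exponentially on the standard linear rules, which lose a factor of order $2^n$. Furthermore, additivity alone forces an exponential loss, whereas all the other axioms together cost nothing.

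## 1 Introduction

Attribution methods for AI models are usually justified by axioms, while interaction-based explanations are usually justified by sparsity. The coalition attribution of Zheng et al. (2025) appeals to both. It decomposes a model into AND interactions and OR interactions of minimum total strength, and then allocates their effects to each coalition $S$. The resulting value $\varphi(S)$ is stated to satisfy the *anonymity, symmetry-α, symmetry-β, additivity* and *dummy* axioms.

However, the proof of additivity in that paper assumes that the decomposition of $v_1+v_2$ is the sum of the decompositions of $v_1$ and $v_2$. Sparsest decompositions lack this property, and additivity fails already on two variables (Section 4). The paper's explanation of attribution conflicts is unaffected, because it holds for every decomposition. One may therefore hope to recover the axioms by accepting a slightly less sparse decomposition. **The question is how much sparsity must be given up.**

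**First, we prove that the loss is at least $\lambda^{n-o(n)}$, with $\lambda=1.4738\ldots$.** Every rule with the additivity and dummy axioms explains some single interaction of effect $1$ by interactions of this total strength.

**Second, we construct a rule that satisfies all five axioms and loses at most $\lambda^{n+o(n)}$ on every model.** Thus, the base $\lambda$ is exact.

**Third, we identify additivity as the cause.** The other axioms are compatible with exact sparsity. Additivity by itself costs $2^{\Omega(n)}$, and the same argument shows that every extraction rule is exponentially unstable.

**Contributions.** (1) We reformulate the price of the axioms as a problem about polynomials in one variable. (2) We solve this problem with matching exponential bounds. (3) We prove exponential lower bounds for additivity alone and for stability.

## 2 Related works

**Axioms for attributions.** Kumar et al. (2020) questioned the additivity axiom on conceptual grounds. Uribarri and Matakos (2026) proved lower bounds on the number of evaluations needed for exact Shapley values and interaction indices. Our bounds concern the size of the explanation, and they hold for rules with unlimited computation.

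**Interactions.** Li and Zhang (2023) introduced the sparsest AND-OR decomposition. Chen et al. (2024) is the closest study of its reliability. They observed that different initializations yield different interactions, and they showed that a fixed split amplifies noise exponentially in the interaction order. Chattopadhyay et al. (2025) note that mixing monomials in variables and in negated variables can be exponentially sparser than any one shifted monomial basis. These statements concern particular splits or bases. We know of no earlier lower bound for all additive rules, and of no upper bound below the $2^{n-1}$ of the equal split.

**Techniques.** Restricting a game to its diagonal goes back to Owen (1972). Passing from linear relations between functions to inequalities between subharmonic limits follows Eremenko and Sodin (1992). Comparison functions on several sheets are familiar from Hermite–Padé approximation (Nuttall, 1984). Linearizing a Lipschitz map follows Lindenstrauss (1964).

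## 3 Algorithm and lower bounds

### 3.1 Preliminaries: AND-OR interactions

Let $N=\{1,\dots,n\}$. A *model* is a function $v:2^N\to\mathbb R$, where $v(S)$ is the output when the variables outside $S$ are masked. For $T\ne\emptyset$, we call
$$\mathrm{AND}_T(S)=\mathbf 1[T\subseteq S],\qquad \mathrm{OR}_T(S)=\mathbf 1[T\cap S\neq\emptyset]$$
the *elementary models*. A *decomposition* of $v$ is an identity
$$v=v(\emptyset)+\sum_{T\neq\emptyset}\big[I_{\rm and}(T)\,\mathrm{AND}_T+I_{\rm or}(T)\,\mathrm{OR}_T\big].\tag{1}$$
Decompositions arise exactly from splits $v_{\rm and}=v/2+\gamma$ and $v_{\rm or}=v/2-\gamma$, by expanding the first part in ANDs and the second in ORs. The *strength* of (1) is $\sum_T\big(|I_{\rm and}(T)|+|I_{\rm or}(T)|\big)$, and $\mathrm{opt}(v)$ denotes the minimum strength. The effects in (1) sum to $v(N)-v(\emptyset)$, so every elementary model has $\mathrm{opt}=1$.

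**Coalition attribution.** Zheng et al. (2025) define
$$\varphi_v(S)=\sum_{T\supseteq S}\frac{|S|}{|T|}\,c_v(T),\qquad c_v(T)=I_{\rm and}(T)+I_{\rm or}(T).\tag{2}$$

**Axioms.** Three of their axioms read as follows.

- *Anonymity:* relabeling the variables of $v$ relabels $\varphi_v$ in the same way.
- *Additivity:* $\varphi_{v_1+v_2}=\varphi_{v_1}+\varphi_{v_2}$.
- *Dummy:* $\varphi_v(S)=0$ if $S$ contains a variable on which $v$ does not depend.

The two symmetry axioms ask that interchangeable variables, or interchangeable coalitions, receive equal attributions. In both, the hypothesis makes $v$ invariant under transpositions whose product exchanges the two coalitions being compared. Hence both follow from anonymity. Their efficiency identity holds for every decomposition.

### 3.2 Revisiting the axioms from sparsity

**Definition 3.1.** A *rule* assigns a decomposition to every model on $N$. Its *overhead* is the least $\Lambda\in[1,\infty]$ such that the strength assigned to each $v$ is at most $\Lambda\cdot\mathrm{opt}(v)$. A rule satisfies an axiom if its attribution (2) does.

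The axioms are imposed only on $\varphi$. We do not assume that $I_{\rm and}$ and $I_{\rm or}$ are separately additive.

**Why should the axioms cost anything?** High-order ANDs and ORs can cancel, so that their sum is also a sum of models on fewer variables. Additivity and the dummy axiom then force $c_v$ to vanish at high orders. The remaining low-order description can be far more expensive.

To measure this effect, let $\mathcal P_k$ be the space of real polynomials of degree at most $k$. Let $\|p\|_{\rm and}$ and $\|p\|_{\rm or}$ be the $\ell_1$ norms of the coefficients of $p$ in the bases $t^j$ and $(1-t)^j$, respectively. For $f\in\mathcal P_k$ and $k\le n$, define
$$\|f\|_{(k)}=\min_{\substack{p,q\in\mathcal P_k\\ p+q=f}}\big(\|p\|_{\rm and}+\|q\|_{\rm or}\big),\qquad \rho(k,n)=\max_{0\ne f\in\mathcal P_k}\frac{\|f\|_{(k)}}{\|f\|_{(n)}}.$$
We call $f$ *odd* if $f(1-t)=-f(t)$, and *even* if $f(1-t)=f(t)$. For $k\ge1$, let $\rho^{\rm odd}(k,n)$ be the same maximum over odd $f$.

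**Theorem 3.2 (Reformulation of the overhead, proved in Appendix A).**

(i) *For $1\le k\le n$, every rule with the additivity and dummy axioms assigns strength at least $\rho^{\rm odd}(k,n)$ to some elementary model.*

(ii) *Some rule satisfies all five axioms and has overhead at most $(n+1)\max_{k\le n}\rho(k,n)$.*

### 3.3 The exact price of the axioms

Let $\theta_*=0.3553\ldots$ be the real root of $\theta(3+\theta)^2=4$, and define
$$r_*=\sqrt{\frac{(1-\theta_*)^3(3+\theta_*)}{(1+\theta_*)^3(3-\theta_*)}},\qquad \lambda=\sqrt{\frac{1+r_*}{1-r_*}}=1.4738\ldots\tag{3}$$

**Theorem 3.3 (Lower bound, proved in Appendix C).** *Every rule with the additivity and dummy axioms assigns strength at least $\lambda^{n-o(n)}$ to some elementary model. The $o(n)$ term does not depend on the rule.*

**Theorem 3.4 (Upper bound, proved in Appendix D).** *For each $n$, there is a rule that satisfies all five axioms and has overhead at most $\lambda^{n+o(n)}$.*

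**Corollary 3.5.** *The least overhead of a rule satisfying the five axioms is $\lambda^{n+o(n)}$.*

**Theorem 3.3 shows that the loss occurs on the simplest models.** It cannot be avoided by assuming that the model is sparse. The critical cancellation lowers the order from $n$ to about $0.777n$.

The rule in Theorem 3.4 is linear, and it is specified by one triangular $(n+1)\times(n+1)$ matrix. This matrix can be found by a linear program with $O(n^2)$ variables and constraints, independently of the model.

*Table 1. Comparison of extraction rules.*

| Rule | Axioms | Overhead |
|---|---|---|
| AND interactions only (Harsanyi, 1963) | all five | $2^n-1$ |
| Equal split, $\gamma=0$ | all five | $2^{n-1}$ |
| **Theorem 3.4 (optimal base)** | all five | $\lambda^{n+o(n)}$ |
| Theorem 3.6 | all except additivity | $1$ |

### 3.4 Explaining the source of the price

**Theorem 3.6 (proved in Appendix E).** *Some rule of overhead $1$ satisfies every axiom except additivity.*

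**Theorem 3.7 (proved in Appendix F).**

(i) *Every additive rule assigns strength $2^{\Omega(n)}$ to some elementary model.*

(ii) *Suppose that an arbitrary rule satisfies $\|c_{v+\varepsilon w}-c_v\|_1\le L|\varepsilon|$ for all models $v$, elementary models $w$ and real $\varepsilon$. Then $L\ge2^{\Omega(n)}$.*

Part (ii) assumes neither axioms nor sparsity. No regularizer or tie-breaking convention for $\gamma$ can prevent one added interaction from being amplified exponentially.

## 4 Examples

Both examples are exact and can be checked by hand.

**Sparsest decompositions violate additivity.** Let $N=\{1,2\}$. A sparsest decomposition of an elementary model has nonnegative effects, since their sum and their strength both equal $1$. The values on $\{1\}$ and $\{2\}$ then force $\varphi(N)=1$ for $\mathrm{AND}_N$ and $\mathrm{OR}_N$, and $\varphi(N)=0$ for $\mathrm{AND}_{\{1\}}$ and $\mathrm{AND}_{\{2\}}$. However,
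$$\mathrm{AND}_N+\mathrm{OR}_N=\mathrm{AND}_{\{1\}}+\mathrm{AND}_{\{2\}}.$$
Additivity would give $2=0$.

**The price is visible on ten variables.** Zheng et al. use $n=10$ in their experiments on text, images and Go. Consider any rule with the additivity and dummy axioms, and let $v=\mathrm{AND}_N+\mathrm{OR}_N$. The diagonal of $v$ is $f=t^{10}+1-(1-t)^{10}$, which has degree $9$.

By Lemma A.1 and (4) below, $\psi=\sum_Tc_v(T)t^{|T|}$ has degree at most $9$, and $\psi-f$ is even. Consider the linear functional that sends $1,t,\dots,t^9$ to
$$0,\ 1,\ 1,\ 0,\ -1,\ -\tfrac67,\ \tfrac37,\ 1,\ -1,\ 1.$$
It vanishes on $(t^2-t)^j$ for $0\le j\le4$, and its value on $f$ is $44$. Thus $\|c_v\|_1\ge44$. The rule therefore assigns strength at least $22$ to $\mathrm{AND}_N$ or to $\mathrm{OR}_N$.

## 5 Conclusion

We have shown that the axioms for coalition attribution cost a factor $\lambda^{n+o(n)}$ in interaction strength, and that additivity is responsible. The results are worst-case statements about decompositions that match the model exactly. The subexponential factor, and the exact base under additivity alone, remain open.

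## A Proof of Theorem 3.2

We identify a model with its multilinear polynomial and write $x^T=\prod_{j\in T}x_j$. Then $\mathrm{AND}_T=x^T$ and $\mathrm{OR}_T=1-(\mathbf 1-x)^T$. Every decomposition of $v$ gives the polynomial identity
$$v(x)-v(\mathbf 1-x)=\sum_{T\ne\emptyset}c_v(T)\big[x^T-(\mathbf 1-x)^T\big].\tag{4}$$

Call a linear map $C$ on models *consistent* if $C1=0$ and (4) holds for all $v$ with $Cv$ in place of $c_v$. Let $\|C\|$ be the maximum of $\|Cw\|_1$ over elementary $w$. Then $\|Cv\|_1\le\|C\|\,\mathrm{opt}(v)$.

**Lemma A.1.** *For an additive rule, $v\mapsto c_v$ is additive, and some consistent $C$ satisfies $Cw=c_w$ for all elementary $w$. If the dummy axiom also holds, then $(Cx^W)(T)=0$ unless $T\subseteq W$.*

*Proof.* Möbius inversion of (2) gives
$$\frac{c_v(T)}{|T|}=\sum_{S\supseteq T}(-1)^{|S|-|T|}\frac{\varphi_v(S)}{|S|}.$$
So $c_v$ is additive. Under the dummy axiom, it vanishes on every $T$ that contains a variable ignored by $v$.

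Define $C$ by $C1=0$ and $Cx^W=c_{x^W}$ for $W\ne\emptyset$. It is consistent because (4) is linear. Each $\mathrm{OR}_T$ is an integer combination of nonconstant monomials, so $C$ agrees with the rule on it. ∎

The *diagonal* of $v$ is $v(t,\dots,t)$. For $M\subseteq N$ and $f=\sum_jf_jt^j\in\mathcal P_{|M|}$, put
$$v_{f,M}=\sum_j f_j\binom{|M|}{j}^{-1}\sum_{W\subseteq M,\ |W|=j}x^W.$$
This is the unique symmetric multilinear polynomial in the variables of $M$ with diagonal $f$. In particular, for $f=(1-t)^j$ it is the average of $(\mathbf 1-x)^W$ over the $j$-subsets of $M$. Therefore
$$\mathrm{opt}(v_{f,M})\le\|f\|_{(|M|)}.\tag{5}$$

*Proof of (i).* Let $f\in\mathcal P_k$ be odd, and put $\psi(t)=\sum_T(Cv_{f,N})(T)\,t^{|T|}$. Lemma A.1 gives $\psi\in\mathcal P_k$, and (4) gives $2f(t)=\psi(t)-\psi(1-t)$. By (5),
$$\|f\|_{(k)}\le\|\psi\|_{\rm and}\le\|C\|\,\|f\|_{(n)}.$$
Thus $\|c_w\|_1\ge\rho^{\rm odd}(k,n)$ for some elementary $w$. The strength assigned to $w$ is at least $\|c_w\|_1$. ∎

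*Proof of (ii).* Let $\rho=\max_k\rho(k,n)$. By John's ellipsoid theorem, $\mathcal P_n$ has a Euclidean norm with $|f|\le\|f\|_{(n)}\le\sqrt{n+1}\,|f|$. Take an orthonormal basis $e_0,\dots,e_n$ with $\deg e_k=k$. Choose splits $e_k=p_k+q_k$ that attain $\|e_k\|_{(k)}$, and define a linear map by $Pe_k=p_k$. It does not increase degrees. By Cauchy–Schwarz,
$$\|Pf\|_{\rm and}+\|f-Pf\|_{\rm or}\le(n+1)\rho\,\|f\|_{(n)}.\tag{6}$$

Define a linear map on models by $\hat Px^W=v_{Pt^{|W|},W}$. The rule uses the split $v_{\rm and}=\hat Pv$ and $v_{\rm or}=v-\hat Pv$. The map $\hat P$ is linear, commutes with permutations and introduces no new variables. Hence all five axioms hold.

The model $\hat Pv_{f,T}$ is symmetric in the variables of $T$ and has diagonal $Pf$, so it equals $v_{Pf,T}$. The strength assigned to $v_{f,T}$ is therefore at most the left side of (6). Up to sign and an additive constant, every elementary model is $v_{f,T}$ with $f=t^{|T|}$ or $f=(1-t)^{|T|}$. These polynomials have $\|f\|_{(n)}\le1$. By linearity, the overhead is at most $(n+1)\rho$. ∎

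The linear program of Section 3.3 minimizes, over triangular $P$, the maximum of the left side of (6) on the polynomials $t^j$ and $(1-t)^j$.

## B Comparison functions

### B.1 Notation and standard facts

Put $z=t-\tfrac12$, and let
$$D_0=\{|t|\le1\},\qquad D_1=\{|1-t|\le1\},\qquad U=D_0\cup D_1.$$
Then $|p|\le\|p\|_{\rm and}$ on $D_0$ and $|q|\le\|q\|_{\rm or}$ on $D_1$. Points, and the words left and right, refer to the $z$-plane. The two circles meet at $\pm ih_0$, where $h_0=\sqrt3/2$.

The map $m=(z-ih_0)/(z+ih_0)$ sends the exterior of $U$ onto the sector $|\arg m|<\pi/3$. Hence the equation $(\Phi-i)/(\Phi+i)=m^{3/2}$ defines a conformal map $\Phi$ from the exterior of $U$ onto $\{|\Phi|>1\}$. It is odd, it commutes with conjugation, and $\Phi\sim z/\tau$ at infinity, where $\tau=3\sqrt3/4$.

Put $g=\log|\Phi|$. For $y\ge h_0$ we have $\Phi(iy)=ie^{g(iy)}$, and $g(iy)$ increases from $0$ to $\infty$. Direct substitution gives
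$$H(z):=\frac{z^2(z^2-9/4)^2}{(z^2+3/4)^3}=\frac{(1+m^3)^2}{4m^3}=\Big(\frac{\Phi^2-1}{\Phi^2+1}\Big)^2,\tag{7}$$
where the last expression applies outside $U$. Thus $H$ is real or infinite on both axes and on $\partial D_0$, and $H(iy)=\coth^2g(iy)$ for $y>h_0$.

We allow the constant $-\infty$ as a subharmonic function, and we use two standard facts.

**(S1)** (Hörmander, 1983, Theorem 4.1.9.) Let $u_n$ be subharmonic on a domain and locally uniformly bounded above. Then a subsequence tends to a subharmonic $u$, either in $L^1_{\rm loc}$ and almost everywhere, or locally uniformly with $u\equiv-\infty$. Along this subsequence, $\limsup\sup_X(u_n-\chi)\le\sup_X(u-\chi)$ for every compact $X$ and continuous $\chi$.

**(S2)** (Ransford, 1995, Section 3.6.) A function that is subharmonic and bounded above on the complement of a finite subset of $\mathbb C$ is constant.

An inequality that holds almost everywhere between subharmonic functions holds everywhere. Suppose that a fixed number of holomorphic functions, depending on $n$, sum to zero. Then the triangle inequality shows that **each of the limits of $\frac1n\log|\cdot|$ is at most the maximum of the others.**

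### B.2 The exponent

For $0<\theta<1$, define
$$\kappa=\sqrt{\frac{(1-\theta)(3+\theta)}{(1+\theta)(3-\theta)}},\qquad r=\frac{1-\theta}{1+\theta}\,\kappa,\qquad F=\frac12\log\frac{1+r}{1-r}+\frac\kappa2\log\frac{\theta(3+\theta)^2}{4}.$$
As $\theta$ increases, $\kappa$ decreases strictly from $1$ to $0$.

**Lemma B.1.** *The maximum of $F$ is $F(\theta_*)=\log\lambda$.*

*Proof.* We have
$$\frac{r'}r=\frac{-24}{(1-\theta^2)(9-\theta^2)},\qquad 1-r^2=\frac{16\theta}{(1+\theta)^3(3-\theta)}.$$
It follows that
$$\frac{r'}{1-r^2}=-\frac{3\kappa(1+\theta)}{2\theta(3+\theta)}=-\frac\kappa2\Big(\frac1\theta+\frac2{3+\theta}\Big).$$
Hence $F'=\frac12\kappa'\log\big(\theta(3+\theta)^2/4\big)$, which changes from positive to negative at $\theta_*$. At that point the second term of $F$ vanishes. ∎

### B.3 Construction

For $h>h_0$, write $\Sigma=\{iy:h_0<|y|<h\}$ and $\Gamma=\{iy:|y|>h\}$.

**Lemma B.2.** *For each $\theta\in(0,1)$, there are $h>h_0$ and a continuous $V\ge0$ on $\mathbb C\setminus\overline\Gamma$ that vanishes on $D_0$, is harmonic elsewhere, and has the following properties. Let $V_+$ and $V_-$ be the even functions that agree with $V$ on the open left and right half-planes, respectively. They extend continuously to $\mathbb C$, and:*

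(a) *$V_+$ vanishes on $U$ and is harmonic off $U\cup\overline\Sigma$. $V_-$ vanishes on $D_0\cap D_1$ and is harmonic off $(D_0\cap D_1)\cup\overline\Sigma$.*

(b) *At infinity, $V_+=g+O(1)$ and $V_-=\kappa g+F+O(|z|^{-2})$.*

(c) *$V_+\ge V_-$ near $\Gamma$, and $V_-\ge V_+$ near $\Sigma$.*

(d) *$V_-(iy)-\kappa g(iy)<F$ for $|y|\ge h_0$.*

*Proof.* **Step 1: a conformal coordinate.** For $h>h_0$, the domain
$$\Omega=\{\operatorname{Im}z>0\}\setminus(D_0\cup\overline\Gamma)$$
is simply connected. It reaches infinity on the left and on the right of the slit. Map it conformally onto the lower half-plane by $\xi$, normalized at $-3/2$, $1/2$ and $ih_0$ as in the following table.

| $z$ | $-3/2$ | $\infty_{\rm left}$ | $ih$ | $\infty_{\rm right}$ | $3/2$ | $1/2$ | $ih_0$ |
|---|---|---|---|---|---|---|---|
| $\xi$ | $0$ | $\beta^2$ | $\xi_0$ | $\alpha^2$ | $\mu$ | $\infty$ | $-1$ |

The other entries define $\alpha,\beta>0$, $\xi_0$ and $\mu$. The boundary order gives $0<\beta^2<\xi_0<\alpha^2<\mu$.

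Since $H$ is real on the boundary, Schwarz reflection makes it a rational function of $\xi$. By (7), its only pole is a triple pole at $\xi=-1$. It has a double zero at $\mu$. Its only other zero is at $0$, and this zero is simple because $\Omega$ has a right angle at $-3/2$. Since $H=1$ at $z=1/2$,
$$H=\frac{\xi(\xi-\mu)^2}{(\xi+1)^3},\qquad 1-H=\frac{(3+2\mu)\xi^2+(3-\mu^2)\xi+1}{(\xi+1)^3}.\tag{8}$$

As $H=1$ at $z=\infty$, the last numerator equals $(3+2\mu)(\xi-\alpha^2)(\xi-\beta^2)$. Its discriminant is $(\mu+1)^3(\mu-3)$, so $\mu>3$. Moreover,
$$\frac{d\log H}{d\xi}=\frac{(3+2\mu)\xi-\mu}{\xi(\xi-\mu)(\xi+1)}.\tag{9}$$
At the tip of the slit, $dz/d\xi=0$. Hence $\xi_0=\mu/(3+2\mu)$, and (8) gives
$$\coth^2g(ih)=\frac{4\mu^3}{27(\mu+1)}.$$
The right side increases from $1$ to $\infty$ on $\mu>3$. Therefore every $\mu>3$ occurs for some $h$.

Choose $h$ so that $\mu=(3+\theta^2)/(1-\theta^2)$. Then
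$$\alpha^2=\frac{(1+\theta)^2}{(1-\theta)(3+\theta)},\qquad\beta^2=\frac{(1-\theta)^2}{(1+\theta)(3-\theta)},\qquad\xi_0=\frac{3+\theta^2}{9-\theta^2}.\tag{10}$$
In particular, $\beta/\alpha=r$ and $(1+\beta^2)/(1+\alpha^2)=\kappa^2$.

**Step 2: the function $V$.** All square roots below are principal. On $\Omega$, put $s=\sqrt\xi$ and
$$V=\operatorname{Re}\mathcal V,\qquad \mathcal V=\frac12\log\frac{s+\beta}{s-\beta}+\frac\kappa2\log\frac{s+\alpha}{s-\alpha}.$$
Then $V>0$ in $\Omega$, and $V=0$ on the circular arc, where $s$ is imaginary. On the straight parts of the boundary $s$ is real, and $V$ is invariant under $s\mapsto\bar s$. So $V$ continues harmonically across these parts by even reflection. Extend $V$ by $V(\bar z)=V(z)$, and by zero on $D_0$. This proves (a).

By (7), $1-H\sim4\Phi^{-2}$ at infinity. On the left, (8) gives $|\xi-\beta^2|\asymp e^{-2g}$, so $V_+=g+O(1)$. On the right, (8) and (10) give
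$$e^{-2g}\Big|\frac{s+\alpha}{s-\alpha}\Big|\longrightarrow\frac{\alpha^2(3+2\mu)(\alpha^2-\beta^2)}{(1+\alpha^2)^3}=\frac{\theta(3+\theta)^2}{4}.$$
Thus $V_--\kappa g\to F$. This function is even and harmonic at infinity, which proves (b).

**Step 3: the inequalities.** On the connected set $\Omega\setminus D_1$, let $G=\log(\Phi/i)$, so that $\coth^2G=H$. Differentiating with (8) and (9), we obtain
$$\Big(\frac{dG}{ds}\Big)^2=\frac{(1+\xi)(\xi-\xi_0)^2}{(\alpha^2-\xi)^2(\xi-\beta^2)^2}.$$
By (10), $\kappa\alpha=\frac{1+\theta}2\sqrt{1+\beta^2}$ and $\beta=\frac{1-\theta}2\sqrt{1+\beta^2}$, and also $\xi_0=\frac{1+\theta}2\beta^2+\frac{1-\theta}2\alpha^2$. Hence
$$\frac{d\mathcal V}{ds}=\frac{\kappa\alpha}{\alpha^2-\xi}-\frac{\beta}{\xi-\beta^2}=\frac{\sqrt{1+\beta^2}\,(\xi-\xi_0)}{(\alpha^2-\xi)(\xi-\beta^2)}.$$
Consequently,
$$\frac{d\mathcal V}{dG}=\sqrt{\frac{1+\beta^2}{1+\xi}},\tag{11}$$
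where the sign is fixed by $V_+=g+O(1)$. By symmetry, it suffices to treat the upper imaginary axis, on which $G=g$.

On the left side of the slit $\xi<\xi_0$, and on the right side $\xi_0<\xi<\alpha^2$. So (11) gives $dV_+/dg>dV_-/dg>\kappa$ along $\Gamma$. Since $V_+=V_-$ at $ih$, we get $V_+>V_-$ on $\Gamma$.

On $\Sigma$ we have $\operatorname{Im}\xi<0$, so (11) has positive imaginary part. Also $dG/dz=-i\,\partial g/\partial y$. Hence $\partial V/\partial(\operatorname{Re}z)>0$ on $\Sigma$, which completes (c).

Finally, on $\Sigma$ the nonreal number $\eta=1/(1+\xi)$ solves the real cubic
$$(1-\eta)\big(1-(\mu+1)\eta\big)^2=H.$$
As $H>1$, this cubic has a negative root. Its three roots sum to $1+2/(\mu+1)$, so
$$\operatorname{Re}\eta>\frac12+\frac1{\mu+1}=\frac{3-\theta^2}4>\frac{(1-\theta)(3+\theta)}4=\frac1{1+\alpha^2}.$$
Since $\operatorname{Re}\sqrt\eta\ge\sqrt{\operatorname{Re}\eta}$, (11) gives $dV/dg>\kappa$ along $\Sigma$. Thus $V_-(iy)-\kappa g(iy)$ increases strictly on $[h_0,\infty)$ to its limit $F$. This proves (d). ∎

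## C Proof of Theorem 3.3

Take $\theta=\theta_*$, so that $F=\log\lambda$. Choose even integers $k=k_n$ with $k/n\to\kappa$, and put $K=1+\rho^{\rm odd}(k-1,n)$. Suppose that, for some $\delta>0$, we have $K\le e^{n(F-\delta)}$ for infinitely many $n$. By Theorem 3.2(i), it suffices to derive a contradiction.

**Step 1: duality.** On $\mathcal P_n$, define the real linear functional
$$\ell(p)=\frac1{2\pi i}\oint_{\partial U}p\,\Phi^{-k-1}\,dz.$$
Expansion at infinity shows that $\ell$ vanishes on $\mathcal P_{k-1}$ and on odd polynomials, and that $\ell(t^k)=\tau^{k+1}$. Also $|\ell(p)|\le2\max_U|p|$.

Let $p_0$ and $p_1$ be obtained by deleting the terms of degree below $k$ from the expansions of $p$ in powers of $t$ and of $t-1$, respectively. The seminorm $\sigma(p)=\|p_0\|_{\rm and}+\|p_1\|_{\rm or}$ is invariant under $t\mapsto1-t$.

If $p$ is even, then $p_0-p_1\in\mathcal P_{k-1}$ is odd, and $\|p_0-p_1\|_{(n)}\le\sigma(p)$. Hence $p_0-p_1=\tilde p+\tilde q$ with $\tilde p,\tilde q\in\mathcal P_{k-1}$ and
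$$\|\tilde p\|_{\rm and}+\|\tilde q\|_{\rm or}\le(K-1)\sigma(p).$$
The polynomial $p_0-\tilde p=p_1+\tilde q$ is bounded by $K\sigma(p)$ on both discs. It differs from $p$ by an element of $\mathcal P_{k-1}$. Thus $|\ell(p)|\le2K\sigma(p)$. Passing to the even part extends this bound to all $p\in\mathcal P_n$.

By the Hahn–Banach theorem, there are $a_j,b_j\in[-2K,2K]$ with
$$\ell(p)=\sum_{j=k}^n\big(a_j\,[t^j]p+b_j\,[(t-1)^j]p\big),$$
where brackets denote coefficients. In particular,
$$a_k+b_k=\tau^{k+1}.\tag{12}$$
Define
$$A=\sum_{j=k}^na_jt^{-j-1},\qquad B=\sum_{j=k}^nb_j(t-1)^{-j-1},\qquad E=\Phi^{-k-1}-A-B.$$
Then $\oint pE\,dz=0$ for all $p\in\mathcal P_n$, so $E=O(z^{-n-2})$.

We have $|A|\le2nK|t|^{-k-1}$ off $D_0$, and $|B|\le2nK|t-1|^{-k-1}$ off $D_1$. The maximum principle for $E\Phi^{n+2}$ gives $|E|\le(1+4nK)e^{-(n+2)g}$ off $U$.

By (S1), along a subsequence, $\frac1n\log|A|$, $\frac1n\log|B|$ and $\frac1n\log|E|$ have limits on these three domains, and
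$$u_A\le F-\delta-\kappa\log|t|,\quad u_B\le F-\delta-\kappa\log|t-1|,\quad u_E\le F-\delta-g.\tag{13}$$
Off $U$, each limit is at most the maximum of the other two and $-\kappa g$.

**Step 2: a maximum principle.** Define
$$u=\begin{cases}\max\{F,\ u_A+V_-,\ u_E+V_+\},&\operatorname{Re}z\ge0,\\ \max\{F,\ u_B+V_-,\ u_E+V_+\},&\operatorname{Re}z<0,\end{cases}$$
omitting a term where it is undefined. We check that $u$ is subharmonic off the four points $\pm ih_0,\pm ih$.

- In each open half-plane, (13) and (a) show that every term is below $F$ near the boundary of its domain. So $u$ is subharmonic there.
- In the interior of $D_0\cap D_1$, we have $u=F$.
- Near $\Gamma$, (c) and (d) give $u_B+V_-\le\max\{F,u_A+V_-,u_E+V_+\}$, and likewise with $A$ and $B$ exchanged. So the two formulas agree, and each is subharmonic.
- Near $\Sigma$, we have $V_+\le V_-$ and $V_+-\kappa g<F$. Each of $u_E+V_+$ and $u_B+V_+$ is therefore at most the maximum of the other, $u_A+V_-$ and $F$. So $u_E$ may be replaced by $u_B$ in the first formula, and similarly by $u_A$ in the second. Both formulas become $\max\{F,u_A+V(z),u_B+V(-z)\}$, which is subharmonic.

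By (13) and (b), $u$ is bounded above. So (S2) gives $u\equiv F$ off the four points.

**Step 3: a strict inequality at infinity.** Put $w=u_A+V_--F$. On the connected set $\{\operatorname{Re}z>0\}\setminus D_0$, the function $w$ is subharmonic and nonpositive. It is negative near $\partial D_0$, and hence everywhere on this set.

Fix a large $Y_0$ and a closed arc of $\{|z|=Y_0,\ \operatorname{Re}z>0\}$. On this arc, $w\le-\varepsilon$ for some $\varepsilon>0$. So $w\le-\varepsilon\omega$ on $\{|z|>Y_0,\ \operatorname{Re}z>0\}$, where $\omega$ is the harmonic measure of the arc.

Odd reflection across the imaginary axis gives $\omega=\varepsilon_1\operatorname{Re}(1/z)+O(|z|^{-2})$. Here $\varepsilon_1>0$, because the reflected function has the sign of $\operatorname{Re}z$. Thus
$$w\le-\varepsilon\varepsilon_1\operatorname{Re}(1/z)+O(|z|^{-2})\qquad(\operatorname{Re}z>0).$$
For large $|z|$ we have $V_-\le V_+$, since $\kappa<1$. So Step 2 and (b) give
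$$w\le\max\{u_B+V_-,\ u_E+V_+,\ V_--\kappa g\}-F\le O(|z|^{-2})\qquad(\operatorname{Re}z<0).$$
Hence $w$ has negative mean on a sufficiently large circle $|z|=Y$. The mean of $V_-$ on this circle is $F+\kappa\log(Y/\tau)$. Therefore the mean of $u_A$ is less than $\kappa\log(\tau/Y)$.

The function $z^{k+1}A$ is holomorphic on $|z|\ge Y$, including infinity, where its value is $a_k$. The sub-mean inequality, (S1) and Fatou's lemma give
$$\limsup\frac1n\log|a_k|\le\kappa\log Y+\operatorname*{mean}_{|z|=Y}u_A<\kappa\log\tau.$$
Exchanging left and right gives the same strict bound for $b_k$. This contradicts (12). ∎

## D Proof of Theorem 3.4

By Theorem 3.2(ii), it suffices to prove
$$\limsup\frac1n\log\rho(k,n)\le\log\lambda\tag{14}$$
along every sequence with $n\to\infty$ and $k/n\to\kappa\in[0,1]$. Choose an extremal $f=p+q\in\mathcal P_k$, with $p,q\in\mathcal P_n$, $\|p\|_{\rm and}+\|q\|_{\rm or}=1$ and $\|f\|_{(k)}=\rho(k,n)$.

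**Step 1: the endpoints.** We have $|f|\le1$ on $D_0\cap D_1$, which contains $\{|z|\le1/2\}$. Cauchy's estimates give $\|f\|_{\rm and}\le\sum_{j\le k}2^j(3/2)^j\le3^{k+1}$. This settles $\kappa=0$.

The case $\kappa=1$ follows from the interior case, by using $\rho(k,n)\le\rho(k,\lceil(1+\varepsilon)n\rceil)$ and letting $\varepsilon\to0$. So assume $0<\kappa<1$, and take the corresponding $\theta$ in Lemma B.2.

**Step 2: lowering the degrees.** Put $Q=\sup_{|y|\ge h_0}|f(iy)|e^{-kg(iy)}$, where $f$ is viewed as a function of $z$. We claim that
$$\|f\|_{(k)}\le e^{o(n)}(1+Q).\tag{15}$$

Let $\Phi_j$ be the Faber polynomial of $U$, that is, the polynomial part of $\Phi^j$. It is real and has degree $j$. Cauchy's formula on the curves $|\Phi|=1+\varepsilon$ gives $\max_U|\Phi_j|\le e^{o(j)}$. With $Z(\zeta)=\Phi^{-1}(1/\zeta)$, the Faber expansion (Gaier, 1987, Chapter I) is
$$p=\sum_{j\le n}\nu_j\Phi_j,\qquad \nu_j=\frac1{2\pi i}\oint_{|\zeta|=1}p(Z(\zeta))\,\zeta^{j-1}d\zeta.$$

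On the left half-circle, $|p(Z)|\le1$. On the right half-circle, write $p=f-q$, where $|q(Z)|\le1$. For $j>k$, the function $f(Z(\zeta))\zeta^{j-1}$ is holomorphic in the unit disc and continuous on its closure. Its integral over the right half-circle can thus be moved to the vertical diameter, where its modulus is at most $Q$. Hence $|\nu_j|\le1+Q$ for $j>k$.

Let $p^*=\sum_{j>k}\nu_j\Phi_j$. Then $f=(p-p^*)+(q+p^*)$, and both parts lie in $\mathcal P_k$. By Cauchy's estimates, $\|p^*\|_{\rm and}$ and $\|p^*\|_{\rm or}$ are at most $(n+1)\max_U|p^*|$. This proves (15).

**Step 3: the growth of $f$.** Pass to a subsequence that attains the limit superior in (14). By (S1), we may assume that $\frac1n\log|p|$, $\frac1n\log|q|$ and $\frac1n\log|f|$ have limits on $\mathbb C$. The degree bounds give
$$u_p\le\log^+|t|,\qquad u_q\le\log^+|1-t|,\qquad u_f\le\kappa\log^+|2z|.\tag{16}$$
Each limit is at most the maximum of the other two. Define
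$$u=\begin{cases}\max\{0,\ u_q-V_+,\ u_f-V_-\},&\operatorname{Re}z\ge0,\\ \max\{0,\ u_p-V_+,\ u_f-V_-\},&\operatorname{Re}z<0.\end{cases}$$
Again, $u$ is subharmonic off $\pm ih_0,\pm ih$.

- In the open right half-plane, $\max\{0,u_q-V_+\}$ is upper semicontinuous, nonnegative, zero on $D_1$, and subharmonic off $D_1$. So it is subharmonic. The same reasoning applies to $\max\{0,u_f-V_-\}$ with $D_0\cap D_1$, and to the left half-plane.
- In the interior of $D_0\cap D_1$, we have $u=0$.
- Near $\Gamma$, (c) gives $u_p-V_+\le\max\{u_q-V_+,u_f-V_-\}$, and likewise with $p$ and $q$ exchanged. So the two formulas agree, and each is subharmonic.
- Near $\Sigma$, we have $V_-\ge V_+$. So $u_f$ may be replaced by $u_p$ in the first formula, and by $u_q$ in the second. Both become $\max\{0,u_p-V(z),u_q-V(-z)\}$, which is subharmonic.

By (16) and (b), $u$ is bounded above, so (S2) gives $u\equiv0$. Thus $u_f\le V_-$ off the four points. The sub-mean inequality and the continuity of $V_-$ extend this to all of $\mathbb C$.

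For large $Y$, let $X=\{iy:h_0\le|y|\le Y\}\cup\{|z|=Y\}$. The maximum principle for $f\Phi^{-k}$ on $|z|\ge Y$ gives $Q\le\sup_X|f|e^{-kg}$. By (S1),
$$\limsup\frac1n\log Q\le\sup_X(V_--\kappa g).$$
By (b) and (d), the right side tends to $F$ as $Y\to\infty$. Now (15) and Lemma B.1 prove (14). ∎

## E Proof of Theorem 3.6

Take a sparsest decomposition of $v$, and set every variable that $v$ ignores to $0$. Each elementary model becomes an elementary model or zero, so the strength does not increase. Hence the sparsest decompositions that avoid all ignored variables form a nonempty compact convex set.

Let the rule choose the unique point of least Euclidean norm in this set. It has overhead $1$ and satisfies the dummy axiom. By uniqueness it commutes with relabeling, which gives anonymity and both symmetry axioms. ∎

## F Proof of Theorem 3.7

**Lemma F.1.** *Every consistent map has $\|C\|\ge2^{\Omega(n)}$.*

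*Proof.* For large $n$, let $k$ be the largest odd integer with $m:=3k+1\le n/200$. By the binomial theorem, some $j\le k$ satisfies $\binom kj4^{-j}\ge(5/4)^k/(k+1)$. Put $b=(2j+1)\binom{2j}j$ and
$$f(t)=b\int_0^1(t-s)^ks^j(1-s)^j\,ds.$$
This polynomial is odd and monic of degree $k$, and its coefficients satisfy $|f_l|\le\binom kl$.

Splitting the integral at $s=t$ gives $f(t)=p(t)-p(1-t)$, where
$$p(t)=b\,t^{k+j+1}\int_0^1(1-s)^ks^j(1-ts)^j\,ds\in\mathcal P_m.$$
Since $(1+s)(1-s)\le1$,
$$\|p\|_{\rm and}\le b\int_0^1(1-s)^{k-j}s^j\,ds=\frac{b}{(k+1)\binom kj}\le(2k+1)(4/5)^k.$$

Let $M$ be a uniformly random $m$-subset of $N$, and define
$$\psi(t)=\mathbb E_M\sum_T(Cv_{f,M})(T)\;t^{|T\cap M|}\,2^{-|T\setminus M|}.$$
In (4), substitute $t$ for the variables in $M$ and $1/2$ for the others. This gives $\psi(t)-\psi(1-t)=2f(t)$. By (5),
$$|\psi(t)|\le\|C\|(4k+2)(4/5)^k\qquad(|t|\le1).$$

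Next, write $v_{f,M}=\sum_lf_l\,\mathbb E\,x^W$, where $W$ is a uniformly random $l$-subset of $M$. Given $W$, any $a$ specified variables outside $W$ all lie in $M$ with probability at most $(m/n)^a$. Therefore, for every $T$,
$$\mathbb E\big[100^{|T\cap M|}2^{-|T\setminus M|}\,\big|\,W\big]\le100^{l}\Big(\frac12+99.5\,\frac mn\Big)^{|T\setminus W|}\le100^l.$$
Since $\|Cx^W\|_1\le\|C\|$, we get $|\psi(t)|\le\|C\|\,101^k$ for $|t|\le100$.

We have $\frac45\cdot101<81$. So Hadamard's three-circle theorem gives $|\psi(t)|\le\|C\|\sqrt{4k+2}\;9^k$ for $|t|\le10$.

Because $f$ is monic, $|f|\ge9.5^k$ at some point of the circle $|t-\frac12|=9.5$. At this point $|t|\le10$ and $|1-t|\le10$. Hence
$$\|C\|\ge\frac{(19/18)^k}{\sqrt{4k+2}}=2^{\Omega(n)}.\qquad∎$$

Part (i) follows from Lemmas A.1 and F.1.

For part (ii), the elementary models span the space $\{v:v(\emptyset)=0\}$. So $v\mapsto c_v$ is Lipschitz on this space, and by Rademacher's theorem it is differentiable at some point. Let $C$ be the derivative there, extended by $C1=0$. Differentiating (4) shows that $C$ is consistent, and the hypothesis gives $\|C\|\le L$. Lemma F.1 completes the proof. ∎
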